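# The Gradient Complexity of Exact and Approximate Sampling from Non-Log-Concave Finite Sums, Landscape by Landscape

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many stochastic gradient evaluations are needed to sample from $\pi\propto e^{-\gamma F}$, where $F$ is a dissipative average of $n$ smooth functions on $\mathbb R^d$. The answer is given separately for each landscape $F$ and each accuracy $\epsilon$, including $\epsilon=0$. Up to a factor $e^{O(d)}\mathrm{polylog}(n\gamma)$ that does not depend on $\epsilon$, it equals $n+\mathcal H_\epsilon(F)$, where $\mathcal H_\epsilon$ is an explicit function of the packing numbers of the sublevel sets of $F$. One algorithm attains this bound for all $F$, and no algorithm does better on a neighborhood of $F$. Barrier heights play no role. As consequences, a posterior with two equally deep modes costs $\widetilde\Theta(n^{4/3})$ gradients but only $\widetilde\Theta(n)$ queries when function values are available. Exact sampling is essentially as cheap as approximate sampling in the worst case, yet it costs nearly $n$ times more on some landscapes.

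## 1 INTRODUCTION

Much of Bayesian computation reduces to sampling from

$$\pi\propto e^{-\gamma F},\qquad F(x)=\frac1n\sum_{i=1}^n f_i(x),\quad x\in\mathbb R^d,$$

where $\gamma$ is the inverse temperature. The natural unit of cost is one evaluation of one $\nabla f_i$. For smooth $f_i$ and dissipative $F$, Zou et al. (2019) proved that the variance-reduced Langevin algorithms SVRG-LD and SAGA-LD (Dubey et al., 2016) reach 2-Wasserstein accuracy $\epsilon$ at cost

$$\widetilde O\big(n+n^{3/4}/\epsilon^2+n^{1/2}/\epsilon^4\big)\cdot\exp\big(\widetilde O(d+\gamma)\big).\tag{1.1}$$

This bound multiplies the price of handling the data by the time a diffusion needs to cross energy barriers. For a posterior, where $\gamma=n$, it is exponential in the sample size. It leaves open what the sampling problem itself costs, which features of $F$ decide that cost, and how much variance reduction can save. Zou et al. also ask whether a Metropolis–Hastings step would help. Such a step offers two things: it uses function values, and it removes bias.

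We answer these questions with one formula. Fix an energy $\delta$ and a length $h$, and count the $h$-separated points at which $F$ is within $\delta$ of its minimum. A sampler must compare all but one of these points with the best one, to precision $\delta$ and with error probability about $\max\{e^{-\gamma\delta},\epsilon\}$. The complexity is one pass over the data plus the cost of these comparisons at the worst pair $(\delta,h)$.

**Our Contributions**

- We give a sampler with expected cost $e^{O(d)}\mathrm{polylog}(n\gamma)\,(n+\mathcal H_\epsilon(F))$ under the assumptions behind (1.1). At $\epsilon=0$ its output has law exactly $\pi$.
- We prove a matching lower bound around every $F$ that satisfies these assumptions with a constant margin. It covers all randomized algorithms, even those designed for that $F$.
- We deduce when function values help and when exactness is expensive. Both can change the complexity by a power of $n$.

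The two bounds differ by a factor $e^{O(d)}$. They are therefore sharp, up to logarithms, in fixed dimension, and our sampler is not meant for high-dimensional practice.

**Notation** We write $\|\cdot\|$ for the Euclidean norm, $x^*$ for a global minimizer of $F$, and

$$\Delta=F-F(x^*),\qquad S_\delta=\{x:\Delta(x)\le\delta\}.$$

Let $N(\delta,h)$ be the largest number of points of $S_\delta$ at mutual distance at least $h$. A *cube of diameter $h$* is a half-open cell of the grid $(h/\sqrt d)\mathbb Z^d$. The constants $C,c>0$ may change from line to line and depend only on the dissipativity parameters $a,b$, unless stated otherwise. Throughout, $\gamma\ge1$, $\epsilon\in[0,10^{-4}]$ and $\ell=\log(edn\gamma)$.

## 2 RELATED WORK

**Langevin and proximal methods.** The bound (1.1) builds on Raginsky et al. (2017), and Kinoshita and Suzuki (2022) improved its dependence on $\epsilon$. Chen et al. (2026) obtain high accuracy with $\widetilde O(n+\kappa_{\rm LS}(\sqrt{nd}+n^{2/3}d^{1/3}))$ queries, where $\kappa_{\rm LS}$ is the log-Sobolev condition number. That result is the better one in high dimension when $\kappa_{\rm LS}$ is small. However, $\kappa_{\rm LS}$ is exponential in $\gamma$ already for a double well.

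**Query complexity.** Worst-case bounds for a single non-log-concave potential are given by Holzmüller and Bach (2025), He and Zhang (2025) and Olivucci et al. (2026). Applied to a finite sum, an algorithm for a single potential pays $n$ per evaluation. Ou and Wang (2026) settle the strongly log-concave case in fixed dimension, including exact sampling from noiseless gradients. To our knowledge, no earlier work gives matching landscape-dependent bounds for sampling from finite sums.

**Ideas we borrow.**

- Bounds in terms of near-optimal sets come from global optimization (Wang et al., 2018; Bachoc et al., 2021; de Montbrun and Gerchinovitz, 2024). Maddison et al. (2014) use branch and bound for sampling.
- Our estimator is a multilevel method like that of Heinrich and Sindambiwe (1999), and a spatial analogue of nested variance reduction (Zhou et al., 2018). Their multilevel threshold at smoothness $d/2$ is the source of the number 4 in Corollary 4.8. The stratified quadrature rate goes back to Bakhvalov (1959).
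- We use Poisson coins (Beskos et al., 2006), Bernoulli factories (Nacu and Peres, 2005; Huber, 2016) and Bernoulli races (Dughmi et al., 2017). Making a sampler exact by a rare, expensive correction appears in Göbel et al. (2024).
- The lower bound uses a change of measure familiar from bandits (Kaufmann et al., 2016).

Table 1: Query complexity in fixed dimension $d\ge4$, up to logarithms. The last two rows are tight and hold for all $\epsilon\in[0,10^{-4}]$.

| | Two equally deep wells | Worst case |
|---|---|---|
| Zou et al. (2019) | $(n+n^{3/4}\epsilon^{-2}+n^{1/2}\epsilon^{-4})e^{\widetilde O(\gamma)}$ | same |
| Chen et al. (2026) | $n+n^{2/3}e^{O(\gamma)}$ | same |
| Grid of values, constant $\epsilon$ (Holzmüller and Bach, 2025) | $n\gamma^{d/2}$ | same |
| **This paper**, gradients only | $n+(n\gamma)^{2/3}$ | $n+\gamma^{d/2}$ |
| **This paper**, with values | $n$ | $n+\gamma^{d/2}$ |

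## 3 THE PROPOSED ALGORITHMS

A query $(i,x)$ returns $\nabla f_i(x)$ in the *gradient model*, and $(f_i(x),\nabla f_i(x))$ in the *value model*. Only queries are counted; real arithmetic and random numbers are free.

The algorithms use two constants, $C_1\ge42$ and $C_0$, which are fixed in the proofs. Set

$$\lambda=C_0d\ell,\quad \delta_k=4^{-k}\lambda/\gamma,\quad \kappa(\delta)=\min\{\gamma\delta,\log(1/\epsilon)\},\quad \zeta(\delta)=e^{-6C_1(\lambda+\kappa(\delta))}.$$

Let $k_0\le0$ be the largest integer with $\delta_{k_0}\ge1$. Let $A_{k_0}$ consist of the cubes of diameter $\sqrt{\delta_{k_0}}$ that meet the ball $\{b\|x\|^2\le4\delta_{k_0}+2a\}$. We write $U_k$ for the union of a family of cubes $A_k$. We also split $U_{k_0}$ into *fine cubes*, whose diameter is the largest $2^{-j}\sqrt{\delta_0}$, $j\ge0$, not exceeding $1/(2\gamma\sqrt{2C_1\delta_{k_0}})$.

Algorithm 1 estimates $F(x)-F(p)$ at many points together. It joins the snapshot $p$ to each $x$ by a chain of shrinking edges. Long edges need large batches, but many points share them. Define

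$$R(u,v)=F(v)-F(u)-\langle\nabla F(u),v-u\rangle,\qquad G(u,v)=\nabla F(v)-\nabla F(u).$$

**Algorithm 1** Estimate$(p,\mathcal X,\delta)$

1. Compute $\nabla F(p)$. Put $r_j=2^j\sqrt\delta$, and let $J\ge1$ be least with $r_J\ge\max_{x\in\mathcal X}\|x-p\|$.
2. For $x\in\mathcal X$ put $y_0=x$. For $1\le j\le J$, put $y_j=p$ if $\|x-p\|\le r_j$. Otherwise let $y_j$ be the center of the cube of diameter $r_j$ containing $x$.
3. For each $j$, estimate $R$ and $G$ once on each distinct edge $(y_j,y_{j-1})$ of positive length. Use Lemma C.1 with $r=r_j$, $\alpha=\delta/(4J)$ and $\theta=\log(2J|\mathcal X|/\zeta(\delta))$.
4. Return $\widehat F(x)=\langle\nabla F(p),x-p\rangle+\sum_{j}\big[\widehat R(y_j,y_{j-1})+\langle\widehat G(y_j,y_{j-1}),x-y_{j-1}\rangle\big]$.

Algorithm 2 builds an envelope and performs rejection sampling. In its first two steps, the snapshot is any of the centers being evaluated, and $\widehat\Delta=\widehat F-\min\widehat F$.

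**Algorithm 2** One attempt

1. For $k=k_0,k_0+1,\dots$, stop and set $K=k$ if $k\ge0$ and $\gamma\delta_k\le64(d+\log|A_k|)$. Otherwise call Estimate on the centers of $A_k$ with precision $\delta_k$. Keep the cubes with $\widehat\Delta\le3\delta_k$, and split each into $2^d$ cubes to form $A_{k+1}$.
2. Split each cube of $A_K$ into $q^d$ subcubes, where $q=\lceil384(1+\sqrt{C_1})\rceil$. Call Estimate on their centers with precision $\delta_K/q$. Let $p$ minimize $\widehat\Delta$, and put $\omega=\delta_K/192$.
3. Define
$$g(x)=\begin{cases}e^{-\gamma(\widehat\Delta(z)-\omega)}&x\text{ in the subcube with center }z,\\ e^{-\gamma\delta_{k+1}}&x\in U_k\setminus U_{k+1},\ 0\le k<K,\\ e^{-\lambda/2+a/4-b\|x\|^2/8}&x\notin U_0.\end{cases}$$
4. Draw $T=\lceil61\lambda e^d|A_K|\rceil$ independent proposals $X_j$ with density proportional to $g$. Let $z_j$ be the center of the fine cube containing $X_j$, or $z_j=X_j$ if $X_j\notin U_0$. Call Estimate$(p,\{z_j\},1/(2\gamma))$ and put $\hat y_j=\gamma\widehat F(z_j)$.
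5. For $j=1,\dots,T$, with probability $e^{-\hat y_j-\gamma\omega-1}/g(X_j)$, flip the coin of Lemma A.4 for $(X_j,p,\hat y_j)$. Return the first $X_j$ whose coin succeeds. All probabilities are clipped to $[0,1]$.

A wrong estimate may discard the deepest well unnoticed, so Algorithm 2 alone is not exact. To *audit* a call to Estimate, we recompute each $F(x)-F(p)$ deterministically to within $\delta/4$, by a dyadic Riemann sum of full gradients along $[p,x]$. The audit *fails* if some estimate differs from this value by more than $\delta/2$, and then the deterministic values are used instead. Audited estimates thus always have error at most $\delta$.

The *audited sampler* repeats Algorithm 2, with audits, until a point is returned.

The *fast sampler* runs one attempt without audits. It *gives up* if a proposal falls outside $U_0$, if all proposals are rejected, or if Step 5 uses more than $\Lambda$ queries. Here $\Lambda$ is a deterministic bound on the cost of auditing an attempt whose proposals lie in $U_0$. On giving up, it audits its calls in order and resumes as the audited sampler. It resumes from the first failed audit with fresh randomness, or from its current state if no audit fails.

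Let $X^{\rm fast}$ be its output. Let $X^{\rm aud}$ be the output obtained by auditing and resuming whether or not it gave up. Then $X^{\rm aud}$ has the law of the audited sampler. For a fine cube $Q$, define

$$E_Q=\{\text{the fast sampler does not give up, some audit fails, and }X^{\rm fast}\in Q\}.$$

Outside these disjoint events, $X^{\rm fast}=X^{\rm aud}$.

Deterministic Riemann sums give $\gamma\Delta$ at the centers of all fine cubes to within 1. Call $Q$ *eligible* if this estimate is at most $5\log(1/\epsilon)$. When $\epsilon=0$, every fine cube is eligible.

**Algorithm 3** Corrected sampler

1. With probability $1/(1+e^{-\lambda})$, put $X=X^{\rm fast}$ and go to Step 3.
2. Draw $X$ from the audited sampler. If $X$ lies in an eligible $Q$, then with probability $e^{\lambda}\mathbb P(E_Q)/\pi(Q)$ replace it by a draw of $X^{\rm aud}$ conditioned on $E_Q$.
3. If $X$ lies in a fine cube $Q$, replace it by a draw from $\pi(\cdot\mid Q)$. Return $X$.

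Appendix A.1 implements Steps 2 and 3 without knowledge of $\mathbb P(E_Q)$ or $\pi(Q)$.

## 4 MAIN THEORY

We use the assumptions of Zou et al. (2019), with $x$ rescaled so that the smoothness constant is 1.

**Assumption 4.1 (Smoothness).** Every $\nabla f_i$ is 1-Lipschitz.

**Assumption 4.2 (Dissipativity).** For known $a,b>0$, we have $\langle\nabla F(x),x\rangle\ge b\|x\|^2-a$ for all $x$.

An instance $(f_1,\dots,f_n)$ satisfying both is called *admissible*.

**Definition 4.3.** For $t,\kappa\ge1$, let

$$\Psi(t,\kappa)=\begin{cases}\min\{t\kappa,\ n^{2/3}(t\kappa)^{1/3},\ n\sqrt t\}&\text{in the gradient model},\\ \min\{t\kappa,\ n\}&\text{in the value model}.\end{cases}$$

Let $\tau=\sup\{\delta>0:\gamma\delta\le d+2\log N(\delta,\sqrt\delta)\}$, and define

$$\boxed{\ \mathcal H_\epsilon(F)=\sup_{\tau\le\delta\le h^2}\big(N(\delta,h)-1\big)\,\Psi\Big(\frac{h^4}{\delta^2},\ \min\Big\{\gamma\delta,\log\frac1\epsilon\Big\}\Big).\ }$$

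The neighborhood $\mathcal U(F)$ consists of the admissible instances whose average $\widetilde F$ satisfies $|\widetilde F-F|\le(\Delta+\tau)/4$ everywhere.

The level $\tau$ is where energy starts to outweigh entropy. It lies between $d/\gamma$ and $Cd\log(e\gamma)/\gamma$. In the gradient model, the three terms of $\Psi$ are the costs of one comparison by subsampling, by stratified quadrature, and by deterministic quadrature.

### 4.1 Guarantee for the Corrected Sampler

**Theorem 4.4.** Under Assumptions 4.1 and 4.2, in either model, the output of Algorithm 3 is within $\epsilon$ of $\pi$ in both total variation and 2-Wasserstein distance. In particular, it has law $\pi$ when $\epsilon=0$. The expected number of queries is at most

$$C^d\ell^8\big(n+\mathcal H_\epsilon(F)\big).$$

On every instance in $\mathcal U(F)$, it is at most $C^d\ell^{10}(n+\mathcal H_\epsilon(F))$.

**Remark 4.5.** The algorithm knows only $a,b,d,n,\gamma,\epsilon$. It needs no warm start and no bound on $\|\nabla f_i(0)\|$.

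### 4.2 Matching Lower Bound

Call $F$ *interior* if $\nabla F$ is $1/2$-Lipschitz and $\langle\nabla F(x),x\rangle\ge2b\|x\|^2-a/2$.

**Theorem 4.6.** Let $F$ be interior and $\gamma\ge C$. In either model, suppose a randomized algorithm has total variation error at most $\epsilon$ on every admissible instance. Then on some instance in $\mathcal U(F)$ its expected number of queries is at least

$$C^{-d}\big(n+\mathcal H_\epsilon(F)\big).$$

The same holds for 2-Wasserstein error $\epsilon$, provided $\epsilon\le1/\gamma$.

**Remark 4.7.** Let $T_\epsilon(F)$ be the least possible worst-case expected cost on $\mathcal U(F)$, among algorithms with total variation error $\epsilon$ on all admissible instances. The two theorems determine $T_\epsilon(F)$ up to a factor $C^d\ell^{10}$, uniformly in $\epsilon$.

In the corollaries, $\gamma$ is sufficiently large, and $\widetilde\Theta$ hides powers of $\log(n\gamma)$ and constants depending on $a,b,d$. In Corollary 4.8 the constants also depend on $F$. Nothing hidden depends on $\epsilon$.

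**Corollary 4.8.** Fix an interior $F$ with set of global minimizers $\mathcal M$, and suppose $\Delta\ge c\,\mathrm{dist}(\cdot,\mathcal M)^2$. If $\mathcal M$ is a single point, then $T_\epsilon(F)=\widetilde\Theta(n)$. If $\mathcal M$ has at least two points and its $h$-packing number is of order $h^{-s}$ as $h\to0$, then $T_\epsilon(F)=\widetilde\Theta(n+\Phi_s)$. In the gradient model,

$$\Phi_s=\begin{cases}(n\gamma)^{2/3}&s\le4/3,\\ n^{1-s/4}\gamma^{s/2}&4/3\le s\le4,\\ \gamma^{s/2}&s\ge4.\end{cases}$$

In the value model, the middle formula holds for all $s\le4$.

**Corollary 4.9.** If $b\le1/8$, the minimax cost over all admissible instances is $\widetilde\Theta(n+\Phi_d)$ for every $\epsilon\in[0,10^{-4}]$.

**Corollary 4.10.** Let $d\ge4$, $b\le1/8$ and $Cd\log(e\gamma)/\gamma\le\delta_\circ\le c$. There is an interior $F$, a plateau with a single well of depth $\delta_\circ$, such that in both models

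$$T_\epsilon(F)=\widetilde\Theta\big(n+\delta_\circ^{-d/2}\min\{n,\ \gamma\delta_\circ,\ \log(1/\epsilon)\}\big).$$

## 5 EXAMPLES

**Multimodal posteriors.** Take $\gamma=n$ and finitely many, but at least two, nondegenerate global minimizers. Corollary 4.8 gives $\widetilde\Theta(n^{4/3})$ with gradients and $\widetilde\Theta(n)$ with values, whatever the barriers. The gap arises because gradients reveal the weights of the modes only through integration. So the information used by a Metropolis–Hastings step does help. Among the landscapes of Corollary 4.8 with several minimizers, it can help polynomially precisely when $s<4/3$.

**The gain from variance reduction.** A method that uses only $F$ and $\nabla F$ is an algorithm for $n=1$ that pays $n$ per query. For $d\ge4$, it needs $\widetilde\Omega(n\gamma^{d/2})$ evaluations in the worst case. Algorithm 3 returns an exact sample with $\widetilde O(n+\gamma^{d/2})$. The saving can be a full factor $n$, against the factor $\sqrt n$ by which (1.1) improves on Langevin Monte Carlo.

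**The price of exactness.** In Corollary 4.10, take $\delta_\circ=n^{-2/d}$ and $\gamma=n/\delta_\circ$. Inverse-polynomial accuracy then costs $\widetilde\Theta(n)$, while exact sampling costs $\widetilde\Theta(n^2)$. Between the two, the cost is linear in $\log(1/\epsilon)$.

## 6 CONCLUSIONS AND FUTURE WORK

The cost of sampling a smooth dissipative finite sum is governed by the packing numbers of its sublevel sets, at every accuracy down to zero. We have not determined the constant in the factor $e^{O(d)}$, which is the main question left open. It would also be useful to know whether the same bounds can be reached with as little memory as SVRG-LD uses.

## A Proof of the Main Results

We write $\mathcal H=\mathcal H_\epsilon(F)$ and $Z=\int e^{-\gamma\Delta}$. The lemmas stated here are proved in Appendix C.

By volume comparison, a ball of radius $r$ contains at most $(1+2r/h)^d$ points that are $h$-separated, and it meets at most $5^d(1+r/h)^d$ cubes of diameter $h$. The set $S_\delta$ is covered by $N(\delta,h)$ balls of radius $h$. Hence changing $h$ by a constant factor changes $N(\delta,h)$ by at most a factor $C^d$.

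The function $\Psi$ is nondecreasing in the pair $(t,t\kappa)$. It satisfies $\Psi(\alpha t,\alpha'\kappa)\le\alpha\alpha'\Psi(t,\kappa)$ for $\alpha,\alpha'\ge1$, as well as $\Psi(t,\kappa)\le n\sqrt t$ and $\Psi(1,\kappa)=\min\{\kappa,n\}$. In particular,

$$N(\delta,\sqrt\delta)\,\Psi(1,\kappa(\delta))\le n+\mathcal H\qquad(\delta\ge\tau).\tag{A.1}$$

**Lemma A.1.** For every admissible instance:

(a) $\|\nabla F\|^2\le2\Delta$, $\ \Delta(y)\le2\Delta(x)+\|x-y\|^2$, $\ \Delta(x)\ge b\|x\|^2/4-a/2$, and $Z\ge\gamma^{-d/2}$.

(b) $d\le\gamma\tau\le Cd\log(e\gamma)$. Also $N(\delta,\sqrt\delta)\le C^de^{\gamma\delta/2}$ for $\delta\ge\tau$, and $e^{\gamma\tau/2}\le C^dN(\tau,\sqrt\tau)$.

(c) $\int e^{-3\gamma\Delta/4}\le e^{C\gamma\tau}\gamma^{-d/2}$.

By (a), $U_{k_0}$ contains $S_{\delta_{k_0}}$. Its diameter is at most $C\sqrt{\delta_{k_0}}$, so we can fix $C_1\ge42$, depending only on $a,b$, with $U_{k_0}\subset S_{C_1\delta_{k_0}}$. The gradient bound in (a) then shows that, on a fine cube, $\gamma F$ is within $1/4$ of its value at the center.

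We write $\mathsf P$ for any quantity bounded by $(edn\gamma\lambda)^{Cd}$, with $C$ independent of $C_0$ and $\epsilon$. Examples are $T$, $\Lambda$, the number of fine cubes, and the inverse volume of a fine cube. Only finitely many such bounds occur. We choose $C_0$ last, so large that each is at most $e^{\lambda/10}$ and that $\delta_0\ge\tau$.

### A.1 Proof of Theorem 4.4

**Lemma A.2.** In any call to Estimate, all errors are at most $\delta/4$ with probability at least $1-\zeta(\delta)$. Consider a call made by Algorithm 2 with $\mathcal X\cup\{p\}\subset S_{\delta'}\cap U_{k_0}$, where $\delta'\ge\max\{\delta,\tau\}$. Its cost is at most

$$n+C^d\ell^4(\delta'/\delta)^2\big(\mathcal H+|\mathcal X|\,\Psi(1,\kappa(\delta'))\big).$$

**Lemma A.3 (Huber, 2016).** Given $L>1$ and $\xi\in(0,1)$, there is a procedure that turns independent coins of any unknown bias $p$ with $Lp\le1-\xi$ into a coin of bias exactly $Lp$. It uses at most $9.5L/\xi$ flips in expectation.

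**Lemma A.4.** Given $(x,p,\hat y)$ with $|\gamma(F(x)-F(p))-\hat y|\le1$, one can flip a coin of bias exactly $e^{\hat y-\gamma(F(x)-F(p))-2}$. The expected cost is at most $C(n+\Psi(t,1))$, where $t=\max\{1,\gamma^2\|x-p\|^4\}$.

**Lemma A.5.** An audited attempt has the following properties.

(a) Always, $S_{\delta_k}\subset U_k\subset S_{C_1\delta_k}$ for $k_0\le k\le K$, and $\delta_K\ge\tau$.

(b) It returns a point with probability at least $1-e^{-\lambda}$, and that point has conditional law $\pi$.

(c) The event that all proposals lie in $U_0$ contributes at most $C^d\ell^8(n+\mathcal H)$ to its expected cost, not counting audits. The complementary event contributes at most $\mathsf Pe^{-\lambda/2}$, counting audits and all later attempts.

(d) The audited sampler has expected cost at most $\mathsf P$. This remains true when it is resumed after an audited call whose points lie in $U_{k_0}$.

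**Lemma A.6.** The fast sampler has expected cost at most $C^d\ell^8(n+\mathcal H)$. Its unaudited attempt contains a call that would fail its audit with probability at most $e^{-\lambda}$. For a fine cube $Q$ with center $z$,

$$\mathbb P(E_Q)\le e^{-2\lambda-5\kappa(\Delta(z))}.$$

**Lemma A.7.** The average $\widetilde F$ of any instance in $\mathcal U(F)$ satisfies $\mathcal H_\epsilon(\widetilde F)\le C^d\ell^2(n+\mathcal H)$.

*Proof of Theorem 4.4.* Put $\eta=e^{-\lambda}$ and $m_Q=\mathbb P(E_Q)$.

**The correction is well defined.** Since $Z\le\int e^{-\Delta}\le C^d$, we have $\pi(Q)\ge e^{-\gamma\Delta(z)}/\mathsf P$. If $Q$ is eligible, then $5\kappa(\Delta(z))\ge\gamma\Delta(z)-1$, so Lemma A.6 gives

$$m_Q/\eta\le\pi(Q)/4.\tag{A.2}$$

If $Q$ is not eligible, then $\gamma\Delta(z)\ge\log(1/\epsilon)$, and so $m_Q\le e^{-2\lambda}\epsilon^5$.

**The output law.** Let $\mu_Q=\mathbb P(E_Q,X^{\rm fast}\in\cdot)$ and $\nu_Q=\mathbb P(E_Q,X^{\rm aud}\in\cdot)$. Since $X^{\rm aud}\sim\pi$, Steps 1 and 2 of Algorithm 3 produce, respectively, the laws

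$$\pi+\sum_Q(\mu_Q-\nu_Q)\qquad\text{and}\qquad\pi+\frac1\eta\sum_{Q\text{ eligible}}\big(\nu_Q-m_Q\pi(\cdot\mid Q)\big).$$

They are mixed with weights $1/(1+\eta)$ and $\eta/(1+\eta)$. The kernel $\Pi$ of Step 3 preserves $\pi$ and $\pi(\cdot\mid Q)$, and it sends $\mu_Q$ to $m_Q\pi(\cdot\mid Q)$. The eligible terms therefore cancel, and the output law is

$$\pi+\frac1{1+\eta}\sum_{Q\text{ not eligible}}(\mu_Q-\nu_Q)\Pi.$$

Its total variation distance $v$ from $\pi$ is at most $\mathsf Pe^{-2\lambda}\epsilon^5\le e^{-\lambda}\epsilon^5$. It exceeds $\pi$ only on $U_{k_0}$, and $\mathbb E_\pi\|x\|^4\le\mathsf P$ by Lemma A.1(a). A maximal coupling and the Cauchy–Schwarz inequality give $\mathcal W_2^2\le\mathsf P\sqrt v\le\epsilon^2$.

**Implementing Step 2.** Suppose the proposals lie in $U_0$. Then Steps 1–4 of Algorithm 2 and their audits query only dyadic nodes of segments between cube centers, from a list of at most $\mathsf P$ points known in advance. On entering Step 2 of Algorithm 3, we query all components on this list and determine eligibility. This costs $\mathsf P$.

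We can now simulate whether $E_Q$ occurs very cheaply. Run Steps 1–4 of the unaudited attempt, and their audits, from the stored answers. Answer "no" if a proposal leaves $U_0$ or if all audits pass. Otherwise run Step 5, subject to its budget $\Lambda$. By Lemma A.6, one simulation has expected cost at most $\mathsf Pe^{-\lambda}$.

By (A.2) and Lemma A.3, a coin of bias $p_1=m_Q/\eta$ takes $C/\eta$ simulations in expectation. A coin of bias $p_2=\pi(Q)$ takes one audited sample. Repeatedly choose one of these two coins uniformly and flip it, until a flip succeeds. The first coin wins this race with probability $r=p_1/(p_1+p_2)\le1/5$, after at most $2/\pi(Q)$ flips in expectation.

Lemma A.3 turns races into coins of bias $2r$. Draw $j\ge1$ with probability $2^{-j}$ and require $j$ such coins to succeed. The success probability is

$$\sum_{j\ge1}2^{-j}(2r)^j=\frac r{1-r}=\frac{p_1}{p_2},$$

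as required. The conditional draw of $X^{\rm aud}$ is needed with probability $m_Q/\eta$. We obtain it by simulating until $E_Q$ occurs, which takes $1/m_Q$ simulations in expectation, and then resuming the audited sampler.

The cube $Q$ is selected with probability $\pi(Q)$. Summing over $Q$, Step 2 uses in expectation at most $\mathsf P$ audited samples and $\mathsf P/\eta$ simulations. By Wald's identity its expected cost is $\mathsf P$. It is entered with probability less than $\eta$, so it contributes at most 1.

**Implementing Step 3.** Propose $x$ uniformly in $Q$, and accept it using Lemma A.4 with $p=z$ and $\hat y=0$. This has expected cost $O(n)$.

Lemma A.6 now gives the first cost bound, and Lemma A.7 gives the second. □

### A.2 Proof of Theorem 4.6

Under either accuracy hypothesis, the output $X$ on any admissible instance can be coupled with an exact sample $Y$ from that instance so that

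$$\mathbb P(\|X-Y\|>\gamma^{-1/2})\le\epsilon.\tag{A.3}$$

Let $T^*$ be the supremum of the algorithm's expected cost over $\mathcal U(F)$.

**Lemma A.8.** $T^*\ge n/2$.

**Lemma A.9.** There is a constant $C_\star$ such that, whenever $\delta\ge\tau$ and $h^2\ge C_\star\delta$,

$$T^*\ge c\,(N(\delta,h)-1)\,\Psi(h^4/\delta^2,\kappa(\delta)).$$

*Proof of Theorem 4.6.* Lemma A.9 bounds each term of $\mathcal H$ with $h^2\ge C_\star\delta$ by $CT^*$. A term with $\delta\le h^2<C_\star\delta$ is at most

$$C^dN(\delta,\sqrt{C_\star\delta})\,\Psi(C_\star^2,\kappa(\delta))\le C^d(T^*+n),$$

by Lemma A.9 and the bound $\Psi(C_\star^2,\cdot)\le C_\star n$. Lemma A.8 now gives $n+\mathcal H\le C^dT^*$. □

## B Proof of Corollaries

Constants here may depend on $d$, and in the first proof also on $F$. By Lemma A.1(a), if $h$ exceeds a suitable constant, then $N(\delta,h)\ge2$ forces $h^2\le C\delta$. Such terms of $\mathcal H$ are $O(n)$, so we may assume $\gamma^{-1/2}\le h\le C$.

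*Proof of Corollary 4.8.* The set $S_\delta$ lies within $C\sqrt\delta$ of $\mathcal M$. If $\mathcal M$ is a point, every nonzero term has $h^2\le C\delta$ and $N\le C$, so $\mathcal H=O(n)$.

Otherwise $N(\delta,h)\le Ch^{-s}$. Since $(h^4/\delta^2)\kappa(\delta)\le\gamma^2h^4$, each term is at most

$$Ch^{-s}n^{1-\alpha}(\gamma^2h^4)^\alpha.$$

This holds for every $\alpha\in[1/3,1]$ in the gradient model, and for every $\alpha\in[0,1]$ in the value model. The allowed $\alpha$ closest to $s/4$ gives $\mathcal H\le C(n+\Phi_s)$.

For the reverse bound, take $\delta=\tau=\widetilde\Theta(1/\gamma)$. There is a constant $h_1$ with $N(\tau,h)-1\ge ch^{-s}$ for $h\le h_1$. If $s\ge4$, choose $h=\sqrt\tau$. If $s<4$ and $n\tau^2>h_1^4$, then $\Phi_s=\widetilde O(n)$ and there is nothing to prove. In the remaining case, $h=(n\tau^2)^{1/4}$ gives $cn^{1-s/4}\tau^{-s/2}$, and in the gradient model $h=h_1$ gives $c(n/\tau)^{2/3}$. Apply Theorems 4.4 and 4.6. □

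*Proof of Corollary 4.9.* Every admissible instance has $N(\delta,h)\le Ch^{-d}$ for $\delta\le h^2\le C$, so the upper bound above applies with $s=d$. For the lower bound, let

$$F_0(x)=2b\big(\|x\|-\sqrt{a/(4b)}\big)_+^2.$$

This function is interior and satisfies the hypotheses of Corollary 4.8 with $s=d$. □

*Proof of Corollary 4.10.* Let $\chi\ge0$ be a smooth, radially decreasing bump supported in the unit ball, with nondegenerate maximum $\chi(0)=1$. Put $F=F_0-\delta_\circ\chi(\cdot/\sqrt{C\delta_\circ})$. For large $C$ and small $\delta_\circ$, this function is interior. Also $\delta_\circ\ge\tau$ by Lemma A.1(b).

For $\delta<\delta_\circ$, the set $S_\delta$ has diameter $O(\sqrt\delta)$, so these terms are $O(n)$. For $\delta\ge\delta_\circ$, since $d\ge4$ and $\kappa(\delta)/\delta$ is nonincreasing, each term is at most

$$Ch^{-d}\frac{h^4}{\delta^2}\min\{\kappa(\delta),n\}\le C\delta_\circ^{-d/2}\min\{\kappa(\delta_\circ),n\}.$$

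The set $S_{\delta_\circ}$ contains a ball of constant radius, so $\delta=h^2=\delta_\circ$ attains this order. □

## C Proof of Technical Lemmas

### C.1 Proof of Lemma A.1

(a) One gradient step gives $\|\nabla F\|^2\le2\Delta$, and the second inequality then follows from smoothness. For $\|x\|^2\ge2a/b$, the radial derivative of $F$ is at least $b\|x\|/2$. Integrating along rays gives the third inequality. The last follows from $\Delta(x)\le\|x-x^*\|^2/2$.

(b) The value $d/\gamma$ belongs to the set defining $\tau$. For $\delta\ge d/\gamma$, part (a) gives $N(\delta,\sqrt\delta)\le(C\gamma)^{d/2}$, which bounds $\tau$ above.

For $\delta>\tau$, the definition gives $N(\delta,\sqrt\delta)\le e^{\gamma\delta/2}$. For $\delta\le\delta'\le4\delta$ we have $N(\delta,\sqrt\delta)\le5^dN(\delta',\sqrt{\delta'})$. Letting $\delta'\downarrow\tau$ extends the bound to $\tau$. Letting $\delta$ approach $\tau$ within the defining set gives $e^{\gamma\tau/2}\le e^{d/2}5^dN(\tau,\sqrt\tau)$.

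(c) For $\delta>\tau$, covering by balls gives

$$\mathrm{vol}(S_\delta)\le e^{\gamma\delta/2}(18\delta/d)^{d/2}\le C^d\gamma^{-d/2}e^{5\gamma\delta/8}.$$

Insert this in $\int e^{-3\gamma\Delta/4}\le\frac{3\gamma}4\int_0^\infty e^{-3\gamma u/4}\,\mathrm{vol}(S_{u+\tau})\,du$, and use $d\le\gamma\tau$. □

### C.2 Proof of Lemma A.2

We first treat a single edge.

**Lemma C.1.** Let $\|u-v\|\le2r$, $t=r^4/\alpha^2\ge1$ and $\theta\ge1$. Let $m$ be the least power of two with $m\ge8\sqrt t$. With at most $C\Psi(t,\theta)$ queries at the nodes $u+(j/m)(v-u)$, one can compute $\widehat R,\widehat G$ such that, for each $x$ with $\|x-v\|\le r$,

$$\mathbb P\big(|\widehat R-R+\langle\widehat G-G,x-v\rangle|>\alpha\big)\le2e^{-\theta}.$$

*Proof.* We have $R=\frac1n\sum_i\int_0^1\phi_i$, where

$$\phi_i(s)=\langle\nabla f_i(u+s(v-u))-\nabla f_i(u),\,v-u\rangle.$$

Each $\phi_i$ is $4r^2$-Lipschitz and vanishes at 0. Replacing the integrals by $m$-node Riemann sums changes $R$ by at most $\alpha/2$.

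If $t\theta\le n$, average $\phi_i(j/m)$ and $\nabla f_i(v)-\nabla f_i(u)$ over $\lceil Ct\theta\rceil$ independent uniform pairs $(i,j)$. The resulting scalar summands are bounded by $6r^2$, and Hoeffding's inequality applies.

If $t\theta>n$, compute $G$ exactly. In the value model, compute $R$ exactly too. In the gradient model, let $k$ be the smaller of $m$ and the least power of two with $nk^3\ge32t\theta$. Divide the nodes into $k$ consecutive blocks, and sample one node per block and component. If $k=m$, there is no sampling error. Otherwise we average $nk$ independent terms, each with range at most $4r^2/k$. Their error exceeds $\alpha/2$ with probability at most $2e^{-nk^3/(32t)}$. The cost is $O(nk)\le C\Psi(t,\theta)$. □

*Proof of Lemma A.2.* Let $L_u(x)=F(u)+\langle\nabla F(u),x-u\rangle$. Then

$$L_v(x)-L_u(x)=R(u,v)+\langle G(u,v),x-v\rangle.$$

With exact $R$ and $G$, Step 4 of Algorithm 1 therefore telescopes to $F(x)-F(p)$. Since $\|y_j-x\|\le r_j$, Lemma C.1 applies to every edge. A union bound over $x$ and $j$ proves the accuracy claim.

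For the cost, we have $J\le C\ell$ and $\theta\le C\lambda\kappa(\delta')$. An edge at level $j$ thus costs at most

$$CJ^2\lambda(\delta'/\delta)^2\,\Psi\big(\max\{1,r_{j-1}^4/\delta'^2\},\kappa(\delta')\big).$$

If $r_{j-1}\le\sqrt{\delta'}$, bound the number of edges by $|\mathcal X|$. Otherwise $j\ge2$, and an edge of positive length requires $\|x-p\|>r_{j-1}$ for some $x$. In that case $N=N(\delta',r_{j-1})\ge2$. Covering $S_{\delta'}$ by $N$ balls shows that there are at most $C^dN\le2C^d(N-1)$ distinct edges. Now sum over $j$. □

### C.3 Proof of Lemma A.4

In the value model, compute the bias directly. In the gradient model, let $k=\lceil(t/n)^{1/3}\rceil$ and $x_s=p+s(x-p)$. With $nk$ queries, compute the left Riemann sum $I$ of $\langle\nabla F(x_s),x-p\rangle$ with $k$ nodes. For uniform $i$ and uniform $s\in[0,1)$, set

$$V=\gamma I+\gamma\langle\nabla f_i(x_s)-\nabla f_i(x_{\lfloor ks\rfloor/k}),\,x-p\rangle-\hat y+2.$$

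Each copy of $V$ costs one query. Its mean is $y=\gamma(F(x)-F(p))-\hat y+2\in[1,3]$, and $|V|\le\rho:=4+2\sqrt t/k$.

A coin with conditional bias $(\rho-V)/(2\rho)$ has bias $(1-y/\rho)/2$. Double it by Lemma A.3 with $\xi=1/\rho$, and take the complement to get bias $y/\rho$. Multiply by $\rho/4$, with $\xi=1/4$, to get bias $y/4$. This uses $O(\rho^2)$ copies of $V$ in expectation.

Finally, flip a Poisson(4) number of these coins, and succeed if all of them fail. The success probability is $e^{-y}$. The expected cost is $O(nk+t/k^2)=O(n+\Psi(t,1))$. □

### C.4 Proof of Lemma A.5

(a) We argue by induction on $k$. The center of the cube containing $x^*$ has $\Delta\le\delta_k/8$. Hence every center $z$ satisfies

$$\Delta(z)-\tfrac{17}8\delta_k\le\widehat\Delta(z)\le\Delta(z)+2\delta_k.$$

A cube meeting $S_{\delta_{k+1}}$ has $\Delta(z)\le\delta_k$ by Lemma A.1(a), so it is kept. A kept cube has $\Delta(z)\le\frac{41}8\delta_k$, so $\Delta\le10.5\,\delta_k=42\,\delta_{k+1}$ on it. This proves the inclusions.

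Let $k\ge0$ be the largest index with $\delta_k\ge\tau$, and suppose level $k$ is reached. The set defining $\tau$ contains some $\delta\in(\delta_k/4,\tau]$. Since $S_\delta\subset U_k$, we have $N(\delta,\sqrt\delta)\le3^d|A_k|$. Therefore

$$\gamma\delta_k\le4\big(d+2d\log3+2\log|A_k|\big),$$

and the stopping rule applies. Thus $\delta_K\ge\tau$.

(b) On a subcube, $\Delta$ is within $\sqrt{C_1}\delta_K/q$ of its value at the center $z$. Since $x^*\in U_K$, every $x$ in that subcube satisfies

$$|\widehat\Delta(z)-\Delta(x)|\le2(1+\sqrt{C_1})\delta_K/q\le\omega.$$

Hence $\Delta(p)\le\omega$, and $e^{-\gamma\Delta}\le g\le e^{2\gamma\omega}e^{-\gamma\Delta}$ on $U_K$. On $U_k\setminus U_{k+1}$ we have $\Delta>\delta_{k+1}$. Outside $U_0$ we have $\gamma\Delta\ge\lambda/2+\Delta/2$. So $g\ge e^{-\gamma\Delta}$ everywhere.

For $0\le k<K$, put $y=\gamma\delta_k$, so that $y>64(d+\log|A_k|)$. Then

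$$\frac1Z\int_{U_k\setminus U_{k+1}}g\le|A_k|(y/d)^{d/2}e^{-y/4}\le e^{-y/8}.$$

These terms sum to less than 1. Also $\int_{U_0^c}g\le\mathsf Pe^{-\lambda/2}Z\le Z$. Consequently $Z\le\int g\le3e^{2\gamma\omega}Z$.

Let $w(x)=\gamma(F(x)-F(p)+\omega)$, so that $\gamma\Delta\le w\le\gamma\Delta+\gamma\omega$. Each $\hat y_j$ is within 1 of $\gamma(F(X_j)-F(p))$, so Lemma A.4 applies and no probability is clipped. Given all proposals and estimates, the acceptance decisions are independent, with probabilities

$$e^{-w(X_j)-3}/g(X_j).$$

These probabilities do not involve the estimates $\hat y_j$. Step 5 is therefore ordinary rejection sampling for $\pi$. Each proposal is accepted with probability at least $e^{-3-3\gamma\omega}/3\ge1/(61e^d|A_K|)$, which proves (b).

(c) In Steps 1 and 2, apply Lemma A.2 with $\delta'=C_1\delta_k$. We have $|\mathcal X|\le C^dN(\delta',\sqrt{\delta'})$. By (A.1), each of these $O(\ell)$ calls costs at most $C^d\ell^4(n+\mathcal H)$. The same count gives $T\le C^d\lambda(n+\mathcal H)$.

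Suppose all proposals lie in $U_0$, and take $\delta'=C_1\delta_0$ in Step 4. Then $\delta'/\delta$ and $\kappa(\delta')$ are $O(\lambda)$, so this call costs at most $C^d\ell^8(n+\mathcal H)$.

Each coin in Step 5 succeeds with probability at least $e^{-3}$, so $O(1)$ coins are flipped in expectation. Either $\|X_j-p\|\le\sqrt{\delta'}$, or the pair $\{X_j,p\}$ shows that $N(\delta',\|X_j-p\|)\ge2$. In both cases $\Psi(t,1)\le C\lambda^2(1+\mathcal H)$. This proves the first claim.

Since $\Psi(t,\theta)\le n\sqrt t$, the expected cost of an attempt given its proposals is at most $\mathsf P(1+\max_j\|X_j\|)^C$, audits included. Moreover,

$$\frac T{\int g}\int_{U_0^c}(1+\|x\|)^Cg\le\mathsf Pe^{-\lambda/2}.$$

Together with (b), these two bounds give (d) and the second claim of (c). □

### C.5 Proof of Lemma A.6

An audit can fail only if some error exceeds $\delta/4$. By Lemma A.2 and a union bound, this happens in the unaudited attempt with probability at most $\mathsf Pe^{-6C_1\lambda}\le e^{-\lambda}$. On this event, the conditional expected cost is at most $\mathsf P$, by the budget $\Lambda$ and Lemma A.5(d).

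Off this event, the run coincides with an audited one, and Lemma A.5(c) bounds its cost apart from giving up. Giving up because of a proposal outside $U_0$, or because all proposals are rejected, contributes at most $\mathsf Pe^{-\lambda/2}$. Exceeding the budget adds at most $\Lambda$ audit queries, which at most doubles the cost already incurred. This proves the cost bound.

If $\Delta(z)\le C_1\delta_0$, then $\kappa(\Delta(z))\le C_1\lambda$, and $\mathbb P(E_Q)\le\mathsf Pe^{-6C_1\lambda}$ suffices.

Otherwise let $k$ be least with $C_1\delta_k<\Delta(z)$. Then $k_0<k\le0$. On $E_Q$, the unaudited attempt has $z\in U_0\subset U_k$. By Lemma A.5(a), an audit must fail at some level $k'<k$. For such a level, $C_1\delta_{k'}\ge\Delta(z)$, and hence $C_1\kappa(\delta_{k'})\ge\kappa(\Delta(z))$. Therefore

$$\mathbb P(E_Q)\le\sum_{k'<k}\zeta(\delta_{k'})\le\mathsf Pe^{-6C_1\lambda-6\kappa(\Delta(z))}.\qquad\square$$

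### C.6 Proof of Lemma A.7

Tildes denote quantities for $\widetilde F$. We have $\widetilde\Delta\ge\frac34\Delta-\frac\tau2$, so $\widetilde S_\delta\subset S_{2\delta}$ for $\delta\ge\tau$. Consider the term of $\mathcal H_\epsilon(\widetilde F)$ at $(\delta,h)$.

Suppose $\delta\ge\tau$. If $h^2\ge2\delta$, the term is at most $4\mathcal H$. If $\delta\le h^2<2\delta$, it is at most $C^d(n+\mathcal H)$, by (A.1) at level $2\delta$.

Suppose $\widetilde\tau\le\delta<\tau$, so that $\tau/\delta\le C\ell$. If $h^2\ge\tau$, the term is at most $(\tau/\delta)^2$ times the term at $(\tau,h)$. If $h^2<\tau$, Lemma A.1(b), applied to both functions, gives

$$\widetilde N(\delta,h)\le C^de^{\gamma\tau/2}\le C^dN(\tau,\sqrt\tau).$$

Since $\Psi(h^4/\delta^2,\kappa(\delta))\le(\tau/\delta)^2\Psi(1,\kappa(\tau))$, the claim follows from (A.1). □

### C.7 Proof of Lemma A.8

Let $u=\sqrt{2ab}$. Since $u\|x\|\le b\|x\|^2+a/2$, adding a function with gradient bounded by $u$ to an interior $F$ preserves Assumption 4.2.

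Start from the instance with all components equal to $F$. Form two admissible alternatives by replacing component $i$ with $F\pm nux_1$. Their averages are $\widetilde F=F\pm ux_1$. Integration by parts gives $\mathbb E(\partial_1\widetilde F(Y))^2\le1/\gamma$. By Chebyshev's inequality and (A.3),

$$|\partial_1F(X)\pm u|\le11/\sqrt\gamma<u$$

with probability at least $0.98$. The sign of $\partial_1F(X)$ thus identifies the alternative.

Both runs agree with the unperturbed run until component $i$ is queried. On the unperturbed instance, each component is therefore queried with probability at least $0.96$. □

### C.8 Proof of Lemma A.9

We choose constants in the order $C_D$, $c_1$, $c_2=c_1/(8C_D)$, $C_\star$. We may assume $N(\delta,h)\ge2$. Then $h^2\le(16\delta+8a)/b$, so $h^2\le16a/b$ once $C_\star\ge32/b$.

**Step 1: disjoint balls.** Around each point of a largest $h$-separated subset of $S_\delta$, start with the ball of radius $h/4$, labeled $\delta$. Suppose the current ball has label $\delta'\ge16\tau$ and contains a point of $S_{\delta'/16}$. Then recenter it at that point, halve its radius, and divide its label by 16. Repeat while possible.

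The final ball stays within distance $h/2$ of its starting point, so the final balls are disjoint. Discard the one containing $x^*$, if there is one.

Fix a remaining ball $B(z,r)$ with label $\delta'\ge\tau$. Then $\Delta(z)\le\delta'$, and $\Delta+\tau\ge\delta'/16$ on the ball. Put $t=r^4/\delta'^2$ and $\kappa=\kappa(\delta')$. Recentering decreases neither $t$ nor $t\kappa$, so

$$t\ge C_\star^2/256,\qquad\Psi(t,\kappa)\ge\Psi(h^4/\delta^2,\kappa(\delta))/256.$$

It suffices to construct a distribution on $\mathcal U(F)$ under which each ball receives at least $c\Psi(t,\kappa)$ queries in expectation.

**Step 2: perturbations.** Take $C_\star$ so large that $c_2\sqrt t\ge1$. Let $k=1$ in the value model, and let

$$k=\min\big\{\lceil(t\kappa/n)^{1/3}\rceil,\ \lfloor c_2\sqrt t\rfloor\big\}$$

in the gradient model. In both cases,

$$\min\{t\kappa/k^2,\ nk\}\ge c\Psi(t,\kappa).\tag{C.1}$$

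Fix a smooth nondecreasing $\psi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. With $\rho=r/(2k)$, define

$$\psi_l(x)=\psi\Big(\frac{r-\|x-z\|}\rho-l+1\Big)\quad(1\le l\le k),\qquad\varphi=\frac1k\sum_l\psi_l.$$

The $\psi_l$ vary on disjoint shells, with $\|\nabla\psi_l\|\le C/\rho$ and $\|\nabla^2\psi_l\|\le C/\rho^2$. The function $\varphi$ is $C/r$-Lipschitz, equals 1 at $z$, and vanishes outside the ball. Set

$$D=C_D\delta',\quad\kappa'=\min\{\kappa,c_2^2nk\},\quad A=c_1\min\Big\{\rho^2,\ \delta'\sqrt{\tfrac n{k\kappa'}}\Big\},$$

$$\beta=\frac D{Ak}=\frac{C_D}{c_1}\max\Big\{\frac{4k}{\sqrt t},\ \sqrt{\frac{\kappa'}{nk}}\Big\}\le\frac12.$$

In this ball, let $f_i=F+A\sum_ls_{il}\psi_l$. The coefficients are drawn according to a hypothesis $\sigma\in\{0,+1,-1\}$:

- If $\kappa'\ge1$, the $s_{il}$ are independent signs with mean $\sigma\beta$.
- If $\kappa'<1$, they all equal $\sigma\beta$.

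For small $c_1$, every perturbation has Hessian norm at most $1/2$ and gradient at most $\sqrt{2ab}$. Hence every resulting instance is admissible. In either model, the answer to a query depends on at most one coefficient.

The average perturbation is $\sigma D\varphi+\nu$, where $\nu=\frac An\sum_{i,l}(s_{il}-\sigma\beta)\psi_l$. At each point, $\nu$ is a convex combination of two consecutive partial sums over $l$. If $\kappa'<1$, then $\nu=0$. Otherwise, Hoeffding's maximal inequality gives, for small $c_1$,

$$\mathbb P\big(\|\nu\|_\infty>\delta'/64\big)\le2\exp\Big(-\frac{n\delta'^2}{8192A^2k}\Big)\le0.01e^{-\kappa'}.$$

The *null distribution* uses $\sigma=0$ independently in all balls, each conditioned on $\|\nu\|_\infty\le\delta'/64$. By Step 1, it is supported on $\mathcal U(F)$. Let $\mathbb P_\sigma$ use the unconditioned hypothesis $\sigma$ in our fixed ball and the null distribution in the others. Then $\mathbb P_0$ is within $0.01$ of the null distribution in total variation.

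**Step 3: the two alternatives have different targets.** When $\|\nu\|_\infty\le\delta'/64$, the average $\widetilde F$ satisfies $|\widetilde F-F-\sigma D\varphi|\le(\Delta+\tau)/4$ everywhere. Bound $\min\widetilde F$ by $\widetilde F(x^*)$ when $\sigma=+1$, and by $\widetilde F(z)$ when $\sigma=-1$. This gives

$$\widetilde F-\min\widetilde F\ge\tfrac34\Delta-2\delta'+D/3$$

on $\{\varphi\ge1/3\}$ for $\sigma=+1$, and on $\{\varphi\le2/3\}$ for $\sigma=-1$.

By Lemma A.1(a) for $\widetilde F$ and Lemma A.1(c) for $F$, the target gives that set mass at most

$$e^{C\gamma\tau+2\gamma\delta'-\gamma D/3}\le0.01e^{-\gamma\delta'},$$

once $C_D$ is large. For large $C_\star$, the function $\varphi$ changes by less than $1/6$ over distance $\gamma^{-1/2}$. Using (A.3) and $\epsilon\le0.01\sqrt\epsilon$, we obtain

$$\mathbb P_{+1}(\varphi(X)\ge1/2)\le0.03e^{-\kappa'/2},\qquad\mathbb P_{-1}(\varphi(X)<1/2)\le0.03e^{-\kappa'/2}.$$

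One of these two complementary events has null probability at least $1/2$. Call it $E$, and let $\sigma$ be the corresponding sign.

**Step 4: counting queries.** Let $T_z$ be the number of queries in the ball.

If $\kappa'<1$, the null and alternative runs agree until the ball is queried. So $T_z\ge1$ with null probability at least $0.47$. This suffices, because $nk<c_2^{-2}$ and (C.1) give $\Psi(t,\kappa)\le C$.

If $\kappa'\ge1$, let $m=\lfloor\kappa'/(8\beta^2)\rfloor$. Suppose $T_z>m$ has null probability at most $0.24$. Then $E'=E\cap\{T_z\le m\}$ has $\mathbb P_0(E')\ge1/4$.

The event $E'$ depends on this ball only through the first $m$ distinct signs read. These signs are independent, whatever the order in which they are read. Each contributes Kullback–Leibler divergence $-\frac12\log(1-\beta^2)\le\beta^2$ from $\mathbb P_0$ to $\mathbb P_\sigma$. By data processing,

$$m\beta^2\ge\mathbb P_0(E')\log\frac1{\mathbb P_\sigma(E')}-\log2\ge\frac14\Big(\log\frac1{0.03}+\frac{\kappa'}2\Big)-\log2>\frac{\kappa'}8.$$

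This contradicts the choice of $m$. Hence, under the null distribution,

$$\mathbb ET_z\ge0.24(m+1)\ge\frac{0.03\,\kappa'}{\beta^2}\ge c\min\{t\kappa'/k^2,\ nk\}.$$

If $\kappa'<\kappa$, then $t\kappa'/k^2\ge nk$, because $k\le c_2\sqrt t$. So in all cases (C.1) gives $\mathbb ET_z\ge c\Psi(t,\kappa)$. Summing over at least $N(\delta,h)-1$ balls proves the lemma. □
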